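\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cF{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Bounding the relative entropy of mean field Gibbs measures\\ via conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary solutions of nonlinear Fokker-Planck equations can be approximated by samples from an $N$-body Gibbs measure. For a bounded interaction kernel $W$ and inverse temperature $\beta$ with $\beta\|W\|_\infty<(2\sqrt2e)^{-1}$, Li, Tang and Zhang justified this by proving that the entropy of the Gibbs measure relative to the tensorized stationary solution stays bounded as $N\to\infty$. We give a short proof of their theorem which uses only Pinsker's inequality and the conditional law of one particle given the others. No exponential moment is estimated. The proof gives an explicit constant for all $N\ge2$ and covers the range $\beta\|W\|_\infty<1$, which is optimal. It also applies to several species.
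\end{abstract}

\section{Introduction}

The stationary nonlinear Fokker-Planck equation
\begin{equation}\label{eq:fp}
\nabla\cdot(\rho(\nabla U+\nabla W*\rho))+\beta^{-1}\Delta\rho=0
\end{equation}
models the equilibrium of a large population in an external potential $U$, with pair interaction $W$ and inverse temperature $\beta$. Its microscopic counterpart is a system of $N$ weakly interacting diffusions \cite{sznitman}, whose invariant law is an explicit Gibbs measure $\rho_N$. Li, Tang and Zhang \cite{ltz} proposed to solve \eqref{eq:fp} by sampling from $\rho_N$. Their main result \cite[Theorem 3.1]{ltz} says that if $W$ is bounded, $\beta\|W\|_\infty<(2\sqrt2e)^{-1}$ and $\rho$ minimizes the mean field free energy, then the relative entropy satisfies
\begin{equation}\label{eq:ltz}
\frac1N\cH(\rho_N\mid\rho^{\otimes N})\le\frac CN\qquad\text{for all large }N,
\end{equation}
with $C$ independent of $N$. Neither potential has to be continuous or convex.

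The proof in \cite{ltz} uses the Donsker-Varadhan inequality to pass from $\rho_N$ to the product measure. It then has to bound, uniformly in $N$, an exponential moment of a degenerate $U$-statistic. Jabin and Wang \cite{jw} obtained such a bound by a combinatorial expansion. In \cite{ltz}, following Lim, Lu and Nolen \cite{lln}, all moments are estimated by two applications of a Marcinkiewicz-Zygmund inequality for martingales, and the series is summed with Stirling's formula. Recent work on singular kernels also proceeds through this exponential moment, that is, through the centered partition function \cite{dj,dgr,wz}. Other approaches ask for more regularity. Ben Arous and Zeitouni \cite{bz} used large deviation techniques for continuous interactions with nondegenerate minimizers. Lacker \cite{lacker} and Ren and Wang \cite{rw} found sharp rates for the marginals from hierarchies of Fisher informations and conditional entropies, assuming that the kernel has a gradient and that certain functional inequalities hold. Ren and Wang also derived an estimate of Jabin-Wang type by successive conditioning, for kernels that split into two parts of positive type \cite[Corollary 4]{rw}.

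In this paper, we prove \eqref{eq:ltz} by a direct computation under $\rho_N$. The symmetrized relative entropy of $\rho_N$ and $\rho^{\otimes N}$ contains no partition function. It equals $ND/2$, where $D$ is, up to the factor $-\beta$, the expected centered interaction of two particles. Integrating out one of the two particles shows that $D$ controls the mean squared distance from $\rho$ to the conditional law of that particle. Integrating out the other one as well then gives
\[
D\le\kappa D+\frac{4\kappa^2}{N-1},\qquad \kappa:=\beta\|W\|_\infty,
\]
and the theorem follows. This one inequality takes the place of the change of measure and the moment estimates. It closes for every $\kappa<1$, and \eqref{eq:ltz} can fail at $\kappa=1$.

The ingredients have precedents. Replacing a spin by its conditional mean is the basis of Chatterjee's derivation of the mean field equations for Ising models \cite[Section 3.4]{chatterjee}, and it is combined with a high temperature contraction in \cite{dm,ldm}. These arguments are the closest to ours in spirit. Conditional laws of one particle are compared with mean field Gibbs densities in \cite{crw,kook}, for smooth energies. Contraction of a mean field map in the symmetrized entropy appears in \cite{bpy}. What we add is the pair of exact identities \eqref{eq:step1} and \eqref{eq:step2}, through which the $N$-body entropy itself is the quantity that contracts.

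Section \ref{sec:setup} fixes the notation. Section \ref{sec:one} contains the complete proof of the main theorem and its consequences for the empirical measure. The last two sections are complements: Section \ref{sec:multi} treats several species, and Section \ref{sec:example} shows that the temperature threshold cannot be improved.

\section{Setup: the Gibbs measure and the mean field map}\label{sec:setup}

Throughout, $N\ge2$, $\beta>0$, $W\in L^\infty(\R^d)$, and $U:\R^d\to(-\infty,\infty]$ is a Borel function with $0<\int e^{-\beta U}dx<\infty$. The Gibbs measure and the free energy below depend only on the even part of $W$, and do not change if $W$ is modified on a null set. We may therefore take $W$ Borel and even, with $|W|\le\|W\|_\infty$ everywhere. We identify absolutely continuous measures with their densities.

Let $\|\sigma\|=\sup_{|f|\le1}\int f\,d\sigma$ be the total variation norm, so that two probability measures are at distance at most $2$. On finite signed measures, define the symmetric bilinear form
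\begin{equation}\label{eq:B}
B(\sigma,\tau):=-\beta\iint W(x-y)\,\sigma(dx)\tau(dy),\qquad
|B(\sigma,\tau)|\le\kappa\|\sigma\|\,\|\tau\|,
\end{equation}
where $\kappa=\beta\|W\|_\infty$.

\subsection{The free energy and the stationary solution}

The mean field free energy of a probability density $\mu$ is
\begin{equation}\label{eq:F}
\cF(\mu)=\int\big(U+\beta^{-1}\log\mu\big)\mu\,dx+\frac12\int (W*\mu)\,\mu\,dx,
\end{equation}
and $\cF=\infty$ on measures without a density. Up to constants, the first integral is the entropy relative to the normalization of $e^{-\beta U}$, so it is well defined in $(-\infty,\infty]$. For any $\mu\in\cP(\R^d)$, let $T\mu$ be the probability density
\begin{equation}\label{eq:T}
T\mu\propto\exp\big(-\beta(U+W*\mu)\big).
\end{equation}
By a stationary solution we mean a fixed point $\rho=T\rho$. For smooth potentials such a density solves \eqref{eq:fp}.

\subsection{The Gibbs measure and its conditional laws}

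The $N$-body Gibbs measure is the probability density
\begin{equation}\label{eq:gibbs}
\rho_N\propto e^{-\beta E_N},\qquad
E_N(x_1,\dots,x_N)=\sum_{i=1}^NU(x_i)+\frac1{2(N-1)}\sum_{i\ne j}W(x_i-x_j).
\end{equation}
Since $W$ is bounded, our assumption on $U$ is equivalent to the normalizability of $e^{-\beta E_N}$, which is the hypothesis in \cite{ltz}. Let $(X_1,\dots,X_N)\sim\rho_N$. These variables are exchangeable. Set
\[
m_i:=\frac1{N-1}\sum_{j\ne i}\delta_{X_j},\qquad \nu_i:=Tm_i.
\]
The terms of $E_N$ that involve the $i$th particle add up to $U+W*m_i$, evaluated at its position. Hence $\nu_i$ is the conditional law of $X_i$ given $(X_j)_{j\ne i}$. In particular, for a bounded random signed measure $\sigma$,
\begin{equation}\label{eq:cond}
\E B(\delta_{X_i},\sigma)=\E B(\nu_i,\sigma)\qquad\text{if $\sigma$ is a function of $(X_j)_{j\ne i}$.}
\end{equation}

\section{The entropy bound for one species}\label{sec:one}

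For probability measures $p$ and $q$, the relative entropy is $\cH(p\mid q)=\int\log\frac{dp}{dq}\,dp$ if $p\ll q$, and $\infty$ otherwise. We use Pinsker's inequality $\|p-q\|^2\le2\cH(p\mid q)$ (see \cite[Lemma 2.5]{tsybakov}) and the symmetrized entropy of Jeffreys \cite{jeffreys},
\[
\cJ(p,q):=\cH(p\mid q)+\cH(q\mid p).
\]
If $p\propto e^fq$ with $f$ bounded, then
\begin{equation}\label{eq:J}
\|p-q\|^2\le\cJ(p,q)=\int f\,d(p-q).
\end{equation}
The inequality is the average of Pinsker's inequality in the two orders. In the equality, the normalizing constant drops out because $p-q$ has mass zero.

Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that $\kappa=\beta\|W\|_\infty<1$. Then $\cF$ has a unique minimizer $\rho$, and for every $N\ge2$,
\begin{equation}\label{eq:main}
\cH(\rho_N\mid\rho^{\otimes N})+\cH(\rho^{\otimes N}\mid\rho_N)\le\frac{4\kappa^2}{1-\kappa}.
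\end{equation}
\end{theorem}

Dropping the second entropy and dividing by $N$ gives \eqref{eq:ltz}. Thus Theorem \ref{thm:main} contains \cite[Theorem 3.1]{ltz}, and enlarges the range of $\beta$ by the factor $2\sqrt2e\approx7.7$.

We need one lemma, which concerns only the mean field problem.

\begin{lemma}\label{lem:T}
For all $\mu,\mu'\in\cP(\R^d)$,
\begin{equation}\label{eq:TJ}
\|T\mu-T\mu'\|^2\le\cJ(T\mu,T\mu')=B(T\mu-T\mu',\mu-\mu'),
\end{equation}
and consequently
\begin{equation}\label{eq:lip}
\|T\mu-T\mu'\|\le\kappa\|\mu-\mu'\|.
\end{equation}
If $\kappa<1$, then $T$ has a unique fixed point $\rho$, and $\rho$ is the unique minimizer of $\cF$.
\end{lemma}

\begin{proof}
Formula \eqref{eq:TJ} is \eqref{eq:J} with $f=-\beta W*(\mu-\mu')$, and \eqref{eq:lip} follows from it by \eqref{eq:B}. If $\kappa<1$, the contraction $T$ has a unique fixed point $\rho$ in the complete metric space $(\cP(\R^d),\|\cdot\|)$. Substituting $\beta U=-\log\rho-\beta W*\rho+\text{const}$ in \eqref{eq:F} and using Pinsker's inequality, we get
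\begin{equation}\label{eq:gap}
\beta\big(\cF(\mu)-\cF(\rho)\big)=\cH(\mu\mid\rho)-\frac12B(\mu-\rho,\mu-\rho)\ge\frac{1-\kappa}2\|\mu-\rho\|^2.
\end{equation}
So $\rho$ is the only minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We express the finite number
\[
D:=\E B(\delta_{X_1}-\rho,\delta_{X_2}-\rho)
\]
in three ways.

First, \eqref{eq:gibbs} and $\rho=T\rho$ give $\rho_N\propto e^f\rho^{\otimes N}$ with
\[
f=\frac1{N-1}\sum_{i<j}B(\delta_{x_i}-\rho,\delta_{x_j}-\rho)
=-\frac\beta{N-1}\sum_{i<j}W(x_i-x_j)+\beta\sum_iW*\rho(x_i)+\text{const}.
\]
Each term $B(\delta_{x_i}-\rho,\delta_{x_j}-\rho)$ has mean $D$ under $\rho_N$ and mean $0$ under $\rho^{\otimes N}$. By \eqref{eq:J},
\begin{equation}\label{eq:step1}
\cJ(\rho_N,\rho^{\otimes N})=\frac N2D.
\end{equation}

Second, by exchangeability we may replace $\delta_{X_2}$ by $m_1$ in the definition of $D$. Then \eqref{eq:cond}, followed by \eqref{eq:TJ} with $(\mu,\mu')=(m_1,\rho)$, gives
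\begin{equation}\label{eq:step2}
D=\E B(\nu_1-\rho,m_1-\rho)=\E\cJ(\nu_1,\rho)\ge\E\|\nu_1-\rho\|^2=\E\|\nu_2-\rho\|^2.
\end{equation}

Third, apply \eqref{eq:cond} to $X_1$, write $\nu_1-\rho=(\nu_2-\rho)+(\nu_1-\nu_2)$, and apply \eqref{eq:cond} to $X_2$ in the first part, noting that $\nu_2$ is a function of $(X_j)_{j\ne2}$. This gives
\begin{equation}\label{eq:step3}
D=\E B(\nu_1-\rho,\delta_{X_2}-\rho)
=\E B(\nu_2-\rho,\nu_2-\rho)+\E B(\nu_1-\nu_2,\delta_{X_2}-\rho).
\end{equation}
The first term on the right is at most $\kappa D$, by \eqref{eq:B} and \eqref{eq:step2}. In the second, $\|\delta_{X_2}-\rho\|\le2$, and \eqref{eq:lip} yields
\begin{equation}\label{eq:close}
\|\nu_1-\nu_2\|\le\kappa\|m_1-m_2\|=\frac{\kappa\|\delta_{X_2}-\delta_{X_1}\|}{N-1}\le\frac{2\kappa}{N-1}.
\end{equation}
Hence $D\le\kappa D+4\kappa^2/(N-1)$, that is,
\begin{equation}\label{eq:D}
D\le\frac{4\kappa^2}{(1-\kappa)(N-1)}.
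\end{equation}
Since $N/2\le N-1$, \eqref{eq:step1} and \eqref{eq:D} prove \eqref{eq:main}.
\end{proof}

For sampling, one wants to control the law $\rho_{N,1}$ of one particle and the empirical measure $\mu_N=\frac1N\sum_i\delta_{X_i}$. In \cite[Corollaries 3.2 and 3.3]{ltz}, the bounds on $\mu_N$ again rely on exponential moments. They too can be read off from \eqref{eq:step3}.

\begin{corollary}\label{cor:emp}
Let $\kappa<1$ and $N\ge2$. Then $\|\rho_{N,1}-\rho\|^2\le\frac{4\kappa^2}{(1-\kappa)(N-1)}$, and for every bounded Borel function $K$ on $\R^d\times\R^d$,
\begin{equation}\label{eq:emp}
\big|\E\langle K,(\mu_N-\rho)^{\otimes2}\rangle\big|\le\frac{4\sup|K|}{(1-\kappa)N}.
\end{equation}
\end{corollary}

\begin{proof}
The first claim follows from $\rho_{N,1}=\E\nu_1$, Jensen's inequality, \eqref{eq:step2} and \eqref{eq:D}. For the second, let $\sup|K|=1$ and expand the left side of \eqref{eq:emp} into $N^2$ terms $N^{-2}\E\langle K,(\delta_{X_i}-\rho)\otimes(\delta_{X_j}-\rho)\rangle$. For $i=j$, the expectation is at most $4$ in absolute value. For $i\ne j$, we use the splitting \eqref{eq:step3}, which relies only on conditioning and so holds for the bilinear form of any bounded kernel. By \eqref{eq:step2}, \eqref{eq:close} and \eqref{eq:D}, the expectation is then bounded in absolute value by
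\[
D+\frac{4\kappa}{N-1}\le\frac{4\kappa}{(1-\kappa)(N-1)}.
\]
The total is at most $\frac4N+\frac{4\kappa}{(1-\kappa)N}=\frac4{(1-\kappa)N}$.
\end{proof}

The choice $K(x,y)=W(x-y)$ bounds the fluctuation of the interaction energy. For $\alpha>d/2$, the choice $K(x,y)=\int(1+|\xi|^2)^{-\alpha}\cos(\xi\cdot(x-y))\,d\xi$ gives
\[
\E\|\mu_N-\rho\|_{H^{-\alpha}}^2\le \frac{C_{\alpha,d}}{(1-\kappa)N}.
\]

\begin{remark}
The exponential moment bound for bounded kernels is now a consequence rather than an input. The computation \eqref{eq:step1}--\eqref{eq:D} is unchanged if $e^{-\beta U}dx$ is replaced by a probability measure $\rho$ on a measurable space, and $-\beta W(x-y)$ by a symmetric measurable kernel $\phi(x,y)$ with $\kappa=\sup|\phi|<1$ and $\int\phi(\cdot,y)\rho(dy)=0$. Indeed, the last condition gives $T\rho=\rho$. Therefore
\[
\log\int\exp\Big(\frac1{N-1}\sum_{i<j}\phi(x_i,x_j)\Big)d\rho^{\otimes N}
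=\cH(\rho^{\otimes N}\mid\rho_N)\le\frac{4\kappa^2}{1-\kappa}.
\]
This is an estimate of the type of \cite[Theorem 4]{jw}. The latter also allows certain unbounded kernels, which we do not treat.
\end{remark}

\section{The entropy bound for several species}\label{sec:multi}

Exchangeability shortens the proof above but is not essential to it. In this section each particle may be of its own species, so the number of species and their sizes are arbitrary.

\subsection{The setting}

Consider $n$ particles with external potentials $V_i$ such that $0<\int e^{-\beta V_i}dx<\infty$, and bounded Borel pair potentials $W_{ij}(x,y)=W_{ji}(y,x)$, with $W_{ii}=0$. Any mean field scaling is included in $W_{ij}$. The Gibbs measure is
\[
P\propto\exp\Big(-\beta\sum_iV_i(x_i)-\beta\sum_{i<j}W_{ij}(x_i,x_j)\Big).
\]
Put $B_{ij}(\sigma,\tau)=-\beta\iint W_{ij}(x,y)\,\sigma(dx)\tau(dy)$ and $a_{ij}=\beta\sup|W_{ij}|$. Let $\lambda$ be the Euclidean operator norm of the symmetric matrix $(a_{ij})$. We call a family of probability densities $(q_1,\dots,q_n)$ stationary if
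\begin{equation}\label{eq:stat}
q_i(x)\propto\exp\Big(-\beta V_i(x)+\sum_{j\ne i}B_{ij}(\delta_x,q_j)\Big),\qquad 1\le i\le n.
\end{equation}

\subsection{The bound and its proof}

\begin{theorem}\label{thm:multi}
If $\lambda<1$ and $(q_1,\dots,q_n)$ is stationary, then $Q=q_1\otimes\dots\otimes q_n$ satisfies
\[
\cJ(P,Q)\le\frac1{1-\lambda}\sum_{i,j}a_{ij}^2.
\]
\end{theorem}

Mean field errors of this Hilbert-Schmidt form are known for Ising models \cite{chatterjee,dm} and for strongly log-concave measures \cite{lmy}. In the proof we delete one interaction, as in the cavity method \cite{talagrand}, where before we compared two particles.

\begin{proof}
Let $X\sim P$, and let $\nu_i$ be the conditional law of $X_i$ given the other particles. It is given by the right side of \eqref{eq:stat} with $\delta_{X_j}$ in place of $q_j$. Put $u_i=\|\nu_i-q_i\|$ and, for $i\ne j$,
\[
D_{ij}:=\E B_{ij}(\delta_{X_i}-q_i,\delta_{X_j}-q_j)=\E B_{ij}(\nu_i-q_i,\delta_{X_j}-q_j).
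\]
By \eqref{eq:stat},
\[
P\propto\exp\Big(\sum_{i<j}B_{ij}(\delta_{x_i}-q_i,\delta_{x_j}-q_j)\Big)Q,\qquad
\nu_i(x)\propto\exp\Big(\sum_{j\ne i}B_{ij}(\delta_x,\delta_{X_j}-q_j)\Big)q_i(x).
\]
Applying \eqref{eq:J} to both, we find
\begin{equation}\label{eq:multi}
2\cJ(P,Q)=\sum_{i\ne j}D_{ij}=\sum_i\E\cJ(\nu_i,q_i)\ge\E\sum_iu_i^2.
\end{equation}

Define the probability density $\nu_{ij}(x)\propto e^{\beta W_{ij}(x,X_j)}\nu_i(x)$. By \eqref{eq:J}, $\|\nu_i-\nu_{ij}\|\le a_{ij}$. The factor cancels the dependence of $\nu_i$ on $X_j$, so $\E B_{ij}(\nu_{ij}-q_i,\delta_{X_j}-\nu_j)=0$. It follows that
\[
D_{ij}=\E B_{ij}(\nu_i-q_i,\nu_j-q_j)+\E B_{ij}(\nu_i-\nu_{ij},\delta_{X_j}-\nu_j)
\le a_{ij}\,\E(u_iu_j)+2a_{ij}^2.
\]
Summing over $i\ne j$ and using \eqref{eq:multi} gives $2\cJ(P,Q)\le2\lambda\cJ(P,Q)+2\sum_{i,j}a_{ij}^2$. Since $\cJ(P,Q)$ is finite, the claim follows.
\end{proof}

The two-species model of \cite[Section 4]{ltz} has $N$ particles of each kind, bounded even kernels $W_1,W_2,W_c$, and the Gibbs measure $\rho_N\propto e^{-\beta E_N}$ with
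\[
E_N=\sum_i\big(U_1(x_i)+U_2(y_i)\big)+\frac1{N-1}\sum_{i<j}\big(W_1(x_i-x_j)+W_2(y_i-y_j)\big)+\frac1N\sum_{i,j}W_c(x_i-y_j).
\]
A stationary pair satisfies $\rho_1\propto e^{-\beta(U_1+W_1*\rho_1+W_c*\rho_2)}$ and $\rho_2\propto e^{-\beta(U_2+W_2*\rho_2+W_c*\rho_1)}$.

\begin{corollary}
If $\bar\kappa:=\beta\big(\|W_c\|_\infty+\max(\|W_1\|_\infty,\|W_2\|_\infty)\big)<1$, then for every stationary pair and every $N\ge2$,
\[
\cJ(\rho_N,\rho_1^{\otimes N}\otimes\rho_2^{\otimes N})\le\frac{4\bar\kappa^2}{1-\bar\kappa}.
\]
\end{corollary}

\begin{proof}
The family formed by $N$ copies of $\rho_1$ and $N$ copies of $\rho_2$ satisfies \eqref{eq:stat}. Each of the $2N$ rows of $(a_{ij})$ has sum at most $\bar\kappa$, and each entry is at most $\bar\kappa/(N-1)$. Hence $\lambda\le\bar\kappa$ and $\sum_{i,j}a_{ij}^2\le2N\bar\kappa^2/(N-1)\le4\bar\kappa^2$.
\end{proof}

This contains \cite[Theorem 4.1]{ltz}, whose hypothesis implies $\bar\kappa<(2\sqrt2e)^{-1}$.

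\section{Optimality of the threshold}\label{sec:example}

We finish by realizing the classical Curie-Weiss model in the setting of Section \ref{sec:setup}. Let $\Omega_\pm$ be the unit balls centered at $(\pm3,0,\dots,0)$. Take $U=0$ on $\Omega=\Omega_+\cup\Omega_-$ and $U=\infty$ elsewhere. Let $W(z)=-1$ for $|z|\le2$ and $W(z)=1$ otherwise. Then $\kappa=\beta$, and $W(x-y)=-s(x)s(y)$ for $x,y\in\Omega$, where $s=\pm1$ on $\Omega_\pm$.

The uniform density $\rho$ on $\Omega$ has $W*\rho=0$ on $\Omega$, so $T\rho=\rho$. Inequality \eqref{eq:gap} holds at any fixed point, and shows that $\rho$ minimizes $\cF$ whenever $\beta\le1$.

\begin{proposition}
In this example, as $N\to\infty$,
\[
\cJ(\rho_N,\rho^{\otimes N})\to\frac{\kappa^2}{2(1-\kappa)}\quad\text{if }\kappa<1,
\qquad
\cH(\rho_N\mid\rho^{\otimes N})\to\infty\quad\text{if }\kappa=1.
\]
\end{proposition}

\begin{proof}
Put $G=(N-1)^{-1/2}\sum_is(x_i)$. Then $\rho_N=z_N^{-1}e^{\kappa G^2/2}\rho^{\otimes N}$ for a normalizing constant $z_N$. Under $\rho^{\otimes N}$, the variable $G$ converges in law to a standard Gaussian, and Hoeffding's inequality gives
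\begin{equation}\label{eq:tail}
\rho^{\otimes N}(|G|>R)\le2\exp\Big(-\frac{N-1}{2N}R^2\Big).
\end{equation}
If $\kappa<1$, this makes $(1+G^2)e^{\kappa G^2/2}$ uniformly integrable for large $N$. By \eqref{eq:J},
\[
\cJ(\rho_N,\rho^{\otimes N})=\frac\kappa2\int G^2\,d(\rho_N-\rho^{\otimes N})\to\frac\kappa2\Big(\frac1{1-\kappa}-1\Big)=\frac{\kappa^2}{2(1-\kappa)}.
\]
If $\kappa=1$, then $z_N\to\infty$ by Fatou's lemma. For fixed $R$, the event $A=\{|G|>R\}$ thus has $\rho_N(A)\ge1-e^{R^2/2}/z_N\to1$. Jensen's inequality on $A$ and on its complement gives
\[
\cH(\rho_N\mid\rho^{\otimes N})\ge\rho_N(A)\log\frac1{\rho^{\otimes N}(A)}-\log2.
\]
By \eqref{eq:tail}, the lower limit of the right side is at least $R^2/2-2\log2$, and $R$ is arbitrary.
\end{proof}

Hence Theorem \ref{thm:main} does not extend to $\kappa=1$, and for each $\kappa<1$ the constant in \eqref{eq:main} is optimal up to a factor of at most $8$.

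\end{document}
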